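\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\bG}{\mathbf G}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bK}{\mathbf K}
\newcommand{\bU}{\mathbf U}
\newcommand{\bJ}{\mathbf J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Watching the Crowd: Uniqueness of Pure Price-Feedback Equilibria under Positive Volatility}
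\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $N$-player liquidation game with aggregated transient price impact and a common predictive signal. The traders see the market price but not each other's trades, and they may react to the whole price history. The impact kernel is Lipschitz and nonnegative definite, the signal has Gaussian-type tails, slippage and inventory penalties are quadratic, and every trader is free to stop trading. We prove that for every price volatility $\sigma>0$, every $N$ and every finite horizon, the open-loop equilibrium is the only Nash equilibrium in square-integrable pure strategies, and that approximate equilibria are close to it. Strategies need not be linear, Markovian, bounded or symmetric. For identical traders who have a motive to trade, uniqueness fails at $\sigma=0$, where delayed imitation sustains outcomes arbitrarily close to the cartel. For such traders we also find the exact range of validity of the mean field limit: all sequences of symmetric $\eps_N$-equilibria with $\eps_N\to0$ converge to it if and only if $\liminf_N N\sigma_N>0$.
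\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A15, 91A16, 91G15, 60H30
\item[JEL Classification:] C73, D43, G11, G14
\item[Keywords:] crowding, price impact, closed-loop equilibrium, imperfect monitoring, collusion, mean field games
\end{description}

\section{Introduction}

When many traders act on the same signal, their orders move the price against all of them. Cardaliaguet and Lehalle \cite{CL} modelled this \emph{crowding} as a mean field game. Neuman and Vo\ss{} \cite{NV} added transient price impact and a stochastic signal, and solved the game for finitely many players as well. They drew two economic conclusions. The order flow of the crowd is an endogenous signal to which every trader responds, and this signal becomes exogenous as the crowd grows.

Both conclusions concern traders who react to one another. However, they were derived for an \emph{open-loop} equilibrium, in which a trader who deviates assumes that nobody will react. Most of the literature on price impact games uses the same concept; see \cite{ANV,CN,CNP,CJ,Strehle}. Real traders watch the price, and the price contains the impact of their competitors. They could try to provoke each other, or agree to trade slowly and punish a fall in the price, as in Green and Porter \cite{GP}. The predictions of open-loop models therefore depend on a basic question: which equilibria appear once traders are allowed to react to the price?

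We answer this question for pure strategies in the model of \cite{NV}, extended to heterogeneous traders and to Lipschitz, nonnegative definite impact kernels. The unaffected price is the sum of an observed signal with Gaussian-type tails and an unobserved Brownian motion with volatility $\sigma$. A strategy is any square-integrable function of the history of the signal and the market price, and a trader may stop trading at any time. In financial terms, our findings are the following.
\begin{itemize}
\item[\textbf{(i)}] \emph{If $\sigma>0$, no new equilibrium appears.} For every number of traders and every finite horizon, the open-loop equilibrium is the only one, and it is stable under small optimisation errors (Theorem \ref{thm-main}). In particular, nobody acts on a price surprise, and no price-based scheme of collusion or retaliation is an equilibrium.
\item[\textbf{(ii)}] \emph{If $\sigma=0$, a crowd of any size can collude.} Identical traders have exact equilibria arbitrarily close to the cartel. These remain approximate equilibria when $N\sigma$ is small (Theorem \ref{thm-cartel}).
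\item[\textbf{(iii)}] \emph{The product $N\sigma$ decides whether the mean field limit is robust.} For identical traders with a motive to trade, all symmetric approximate equilibria converge to the mean field equilibrium if and only if $N\sigma_N$ stays away from zero (Corollary \ref{cor-threshold}).
\end{itemize}

Two earlier papers construct closed-loop equilibria in related continuous-time games. Micheli, Muhle-Karbe and Neuman \cite{MMN} treat small instantaneous impact and prove uniqueness within a linear class. They also raise the problem of closed-loop mean field convergence when all noise is common, a case outside the theory of Lacker and Le Flem \cite{LL}. Fiechtner and Blanchet \cite{FB} construct an affine subgame-perfect equilibrium with transient impact on any horizon, and prove its mean field convergence. In both papers the competitors' inventories, or their average, are observed exactly, and the results concern one affine equilibrium. We consider an anonymous market and determine all pure equilibria. To our knowledge, this has not been done for a liquidation game with price feedback.

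The question also arises in work on algorithmic collusion. Lillo and Macr\`i \cite{LM} and Koulouris and Campajola \cite{KC} find that learning agents beat the Nash benchmark in discrete-time execution games. The experiments in \cite{KC} exhibit price-based punishment at negligible volatility, and the authors ask what happens with more noise and more agents. Their model differs from ours, but our results point to $N\sigma$ as the relevant quantity.

The idea that observation noise destroys strategic threats comes from game theory. Bagwell \cite{Bagwell} showed that it removes the value of commitment in pure strategies of a two-stage game. Ba\c{s}ar \cite{Basar} studied the multiplicity of equilibria with memory in deterministic games and its removal by noise. Closest in spirit is the theorem of Sannikov and Skrzypacz \cite{SS} that duopolists who act frequently and see one Brownian signal cannot collude. In our game a deviation has lasting hidden effects on inventories and on the price distortion, and neither the actions nor the stakes are bounded. Results on large games such as \cite{LP,PRU} rely on a single deviation becoming undetectable, which here would mean $N\sigma_N\to\infty$. By (iii), this is more than is needed.

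Mathematically, an equilibrium solves a coupled forward-backward system whose backward part is multidimensional, quadratic and unbounded. The well-posedness results we know for such equations, including \cite{XZ} and the recent \cite{FHT}, do not cover it. We use the continuation value method of Sannikov \cite{Sannikov} and a triangular factorisation in the style of Gohberg and Krein \cite{GK}. Exponential Lyapunov functions and positively spanning directions come from Bensoussan and Frehse \cite{BF} and Xing and \v{Z}itkovi\'c \cite{XZ}, and the absence of price manipulation is used for a priori bounds in \cite{FB} too. The main new step is Proposition \ref{prop-lyap}. It gives a Lyapunov function whose drift controls the trading of all players strongly enough to carry a Gaussian weight in the controlled, unbounded state.

\paragraph{Structure of the paper:} Section \ref{sec-game} introduces the game and states the uniqueness theorem. Section \ref{sec-conv} contains the results on large crowds and low volatility. The proofs are in Sections \ref{sec-ol}--\ref{sec-cartel}.

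\section{A Finite Player Game with Price Feedback}\label{sec-game}

\subsection{Model Setup}

Fix $T>0$, $N\ge1$ and $\sigma>0$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,T])$, also for vector-valued functions. Let $(\Omega,\cF,\PP^0)$ carry a $d$-dimensional Brownian motion $B$ and an independent real Brownian motion $\xi$. Denote by $\FF=(\cF_t)$ the augmented filtration of $(B,\xi)$ and by $\FF^B=(\cF^B_t)$ that of $B$.

The signal $A$ is a continuous $\FF^B$-adapted process of finite variation with $A_0=0$. Its remaining strength is measured by
\[
V_t\triangleq\int_t^T|dA_s|,\qquad m_t\triangleq E^0[V_t^2\,|\,\cF^B_t]^{1/2}.
\]
Price impact is described by a kernel $G$ through the operator $(\bG f)_t\triangleq\int_0^tG(t-s)f_s\,ds$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{itemize}
\item[\textbf{(i)}] $G$ is Lipschitz on $[0,T]$, $G(0)>0$, and $\ip f{\bG f}\ge0$ for all $f\in L^2([0,T])$.
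\item[\textbf{(ii)}] $m_0<\infty$, and for every $c>0$ there is $\Delta>0$ such that for all $t\in[0,T]$,
\[
E^0\Big[\exp\Big(c\sup_{t\le s\le(t+\Delta)\wedge T}m_s^2\Big)\,\Big|\,\cF^B_t\Big]<\infty\quad\text{a.s.}
\]
\end{itemize}
\end{assumption}

\begin{remark}
Part (i) covers the exponential kernel of \cite{NV}, permanent impact, and the power laws $(t_0+t)^{-\beta}$ with $t_0,\beta>0$. Part (ii) holds if $V_0$ is bounded. It also holds if $dA_t=I_t\,dt$ for an Ornstein--Uhlenbeck process $I$, as in \cite[Section 5]{NV}. Indeed, $m_s\le C(1+|I_t|+\sup_{t\le r\le s}|B_r-B_t|)$ for $s\ge t$ in that case.
\end{remark}

We use the weak formulation, so that a strategy is a function of what is observed. Given $P_0\in\mathbb R$ and a bounded measurable function $y$, the market price is
\[
S_t\triangleq P_0+A_t-y_t+\sigma\xi_t .
\]
Thus $\FF$ is generated by the price and the factors that drive the signal. A \emph{strategy} of trader $i$ is an $\FF$-progressive selling rate $u^i$ with $\|u^i\|<\infty$ a.s. A profile $u=(u^1,\dots,u^N)$ determines the inventories, the average rate and the price distortion,
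\[
X^i_t\triangleq x^i-\int_0^tu^i_s\,ds,\qquad \bar u\triangleq\frac1N\sum_{j=1}^Nu^j,\qquad Y^u\triangleq y+\bG\bar u .
\]
Let $\Gamma f\triangleq\frac d{dt}\bG f=G(0)f+G'*f$ and $\theta^u\triangleq-\sigma^{-1}\Gamma\bar u$. The profile is \emph{admissible} if the stochastic exponential $\mathcal E(\int\theta^ud\xi)_T$ is the density of a probability measure $\PP^u$ with respect to $\PP^0$, and $E^u\|u\|^2<\infty$.

By Girsanov's theorem, $B$ and $W^u\triangleq\xi+\sigma^{-1}\bG\bar u$ are independent $\FF$-Brownian motions under $\PP^u$. Moreover,
\[
S=P^u-Y^u,\qquad\text{where}\quad P^u\triangleq P_0+A+\sigma W^u .
\]
So the market price is the unaffected price minus the distortion, as in \cite{NV}. Trader $i$ has parameters $\lambda_i>0$ and $\phi_i,\varrho_i\ge0$, and maximises
\[
J^i(u)\triangleq E^u\Big[\int_0^T\big(S_tu^i_t-\lambda_i(u^i_t)^2-\phi_i(X^i_t)^2\big)dt+X^i_T\big(P^u_T-\varrho_iX^i_T\big)\Big].
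\]
When she deviates, the others keep their strategies as functions of $(B,S)$. The law of $S$ changes, and with it the law of their trades.

\begin{definition}\label{def-eq}
Let $\eps\ge0$. An admissible profile $u$ is a price-feedback $\eps$-equilibrium if
\[
J^i\big((v,u^{-i})1_{[0,\tau]}\big)\le J^i(u)+\eps
\]
for every trader $i$, every strategy $v$ and every stopping time $\tau\le T$ such that $(v,u^{-i})1_{[0,\tau]}$ is admissible. For $\eps=0$ we call $u$ a price-feedback equilibrium.
\end{definition}

\begin{remark}
The choice $\tau=T$ gives the usual Nash condition. The stopping time says that a trader may leave the market and keep her remaining position. Her payoff then does not depend on what the others do after $\tau$, so we require admissibility only until $\tau$. Whenever $(v1_{[0,\tau]},u^{-i})$ is admissible, leaving is an ordinary deviation with the same payoff.
\end{remark}

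\subsection{Solving the Finite Player Game}

Let $\cH$ be the Hilbert space of $\FF^B$-progressive processes with $E^0\|f\|^2<\infty$. These are the strategies that ignore the price. An \emph{open-loop equilibrium} is a Nash equilibrium of the game restricted to $\cH$. There is exactly one, which we denote by $\hat u^N$; see \cite{NV,ANV} and Lemma \ref{lem-ol}. For an exponential kernel and common cost parameters it is the equilibrium computed in \cite{NV}. We can now state our main result.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold and let $\sigma>0$.
\begin{itemize}
\item[\textbf{(i)}] The profile $\hat u^N$ is a price-feedback equilibrium, and every price-feedback equilibrium equals $\hat u^N$, $d\PP^0\otimes dt$-a.e.
\item[\textbf{(ii)}] If $u_k$ is a price-feedback $\eps_k$-equilibrium and $\eps_k\to0$, then
\[
E^{u_k}\|u_k-\hat u^N\|^2+\max_i|J^i(u_k)-J^i(\hat u^N)|\longrightarrow0 .
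\]
\end{itemize}
\end{theorem}

Theorem \ref{thm-main} is proved in Section \ref{sec-main}.

\begin{remark}
The distortion appears in the feedback formulas of \cite{NV}, where it is read as an endogenous signal. Theorem \ref{thm-main} makes this reading precise. Traders do take the flow of the crowd into account, but they compute it from the common signal. They are free to respond to the flow that the price suggests, and in equilibrium they never do.
\end{remark}

\begin{remark}
Public randomisation is allowed, since $A$ need not depend on all components of $B$. Private randomisation is not, and it is known to matter in Bagwell's game \cite{vDH}. We also make no claim about unbounded kernels or a hard liquidation constraint.
\end{remark}

\section{Convergence Results and Collusion}\label{sec-conv}

We now let $N$ and $\sigma$ vary. Fix $n$ parameter sets $(x^i,\lambda_i,\phi_i,\varrho_i)$, $i=1,\dots,n$. For $N$ a multiple of $n$, divide the traders into $n$ groups of equal size with these parameters. A profile is \emph{group-symmetric} if the members of each group use the same strategy. We regard such a profile as an $\mathbb R^n$-valued process. Deviations are still made by single traders. For $n=N$ every profile is group-symmetric.

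The \emph{mean field equilibrium} $\hat u^\infty\in\cH^n$ is the profile in which each group's rate is optimal when the distortion is held fixed at $Y^{\hat u^\infty}$. It exists and is unique by Lemma \ref{lem-ol}. The next result says that the stability in Theorem \ref{thm-main} is uniform as long as $N\sigma$ is bounded below.

\begin{theorem}\label{thm-unif}
Let Assumption \ref{ass} hold. Let $N_k$ be multiples of $n$, and let $\inf_kN_k\sigma_k>0$. Let $u_k$ be a group-symmetric price-feedback $\eps_k$-equilibrium of the game with $N_k$ traders and volatility $\sigma_k$, where $\eps_k\to0$. Then
\[
E^{u_k}\|u_k-\hat u^{N_k}\|^2+\max_i|J^i(u_k)-J^i(\hat u^{N_k})|\longrightarrow0 .
\]
If in addition $N_k\to\infty$, then $E^{u_k}\|u_k-\hat u^\infty\|^2\to0$.
\end{theorem}

Theorem \ref{thm-unif} is proved in Section \ref{sec-main}.

For the converse we take identical traders, that is, $n=1$. The \emph{cartel strategy} $u^c$ is the maximiser of $v\mapsto J^1(v,\dots,v)$ over $\cH$. It does not depend on $N$ or $\sigma$. We say that the traders \emph{have a motive to trade} if $\hat u^\infty\ne0$.

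We also allow $\sigma=0$. The model is then read pathwise, with $S=P_0+A-Y^u$. The strategies we construct use the price only up to the last date of a finite grid. Hence any rate in $\cH$ chosen by one trader determines a unique outcome, and equilibrium means that no such rate improves her payoff.

\begin{theorem}\label{thm-cartel}
Let Assumption \ref{ass} hold and let $n=1$. There are $C,\Delta_0>0$ with the following property. For all $N\ge2$, $\sigma\ge0$ and $\Delta\le\Delta_0$ with $T/\Delta\in\mathbb N$, there is a symmetric price-feedback $\eps$-equilibrium $u$ with
\[
\eps=C(N\sigma)^2\Delta^{-3},\qquad E^u\|u-u^c\|^2\le C\big(\Delta^2+(N\sigma)^2\Delta^{-3}\big).
\]
If the traders have a motive to trade, then $u^c\ne\hat u^N$ for $2\le N\le\infty$. In that case uniqueness fails at $\sigma=0$.
\end{theorem}

\begin{corollary}\label{cor-threshold}
Let Assumption \ref{ass} hold, and let the $N$-player game have volatility $\sigma_N>0$.
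\begin{itemize}
\item[\textbf{(i)}] For fixed $n$, every sequence $u_N$ of price-feedback equilibria is group-symmetric and satisfies $E^{u_N}\|u_N-\hat u^\infty\|^2=O(N^{-2})$, however fast $\sigma_N$ tends to zero.
\item[\textbf{(ii)}] Suppose the traders are identical and have a motive to trade. Then $E^{u_N}\|u_N-\hat u^\infty\|^2\to0$ for every sequence of symmetric price-feedback $\eps_N$-equilibria $u_N$ with $\eps_N\to0$ if and only if
\[
\liminf_{N\to\infty}N\sigma_N>0 .
\]
\end{itemize}
\end{corollary}

Theorem \ref{thm-cartel} and Corollary \ref{cor-threshold} are proved in Section \ref{sec-cartel}.

\begin{remark}
When $N\sigma_N$ converges to a positive constant, a single deviation of order one changes the law of the price by a non-vanishing amount. Individual traders thus remain visible in the limit, and still the crowd cannot collude. We do not know whether Corollary \ref{cor-threshold}(ii) extends to approximate equilibria without any symmetry.
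\end{remark}

\section{Proofs for the Open-Loop Game}\label{sec-ol}

In Sections \ref{sec-ol}--\ref{sec-main} we work with $n$ groups and assume $N\sigma\ge\varsigma$ for a fixed $\varsigma>0$. Theorem \ref{thm-main} corresponds to $n=N$. The letter $C$ denotes constants that may depend on $n$, $\varsigma$, $T$, $G$, $y$, $m_0$ and the group parameters, but not otherwise on $N$, $\sigma$, $\eps$ or the profile. We put $\lambda_*\triangleq\min_i\lambda_i$.

\paragraph{Notation.} An integral operator with a bounded deterministic kernel $K(t,s)$ is \emph{causal} if $K(t,s)=0$ for $s>t$, and \emph{anticausal} if $K(t,s)=0$ for $s<t$. If $\bK$ is causal, so is $(I+\bK)^{-1}-I$ by the Neumann series, with a bound that depends only on $T$ and the bound for $K$. The same holds for anticausal operators. In particular, $\Gamma$ is invertible and $\Gamma^{-1}-G(0)^{-1}I$ is causal.

Call a measure $\mathbb Q\sim\PP^0$ \emph{regular} if $B$ is an $\FF$-Brownian motion under it. Every $\PP^u$ is regular. For regular $\mathbb Q$ and integrable $\cF^B_T$-measurable $\Theta$,
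\begin{equation}\label{imm}
E^{\mathbb Q}[\Theta\,|\,\cF_t]=E^0[\Theta\,|\,\cF_t^B].
\end{equation}
We write $E_t$ for conditional expectation given $\cF_t$. Note that $m$ is continuous and that $E_t[m_s^2]\le m_t^2$ for $s\ge t$.

Integration by parts gives $J^i(u)=x^iP_0+E^u[F^i(u)]$, where
\begin{equation}\label{F}
\begin{aligned}
F^i(u)&\triangleq\int_0^TX^i_t\,dA_t-\ip{u^i}{Y^u}-\lambda_i\|u^i\|^2-\phi_i\|X^i\|^2-\varrho_i(X^i_T)^2\\
&=F^i(0)+\ip{b^i}{u^i}-\ip{u^i}{\bG\bar u}-\ip{u^i}{(\lambda_i+\bC_i)u^i}.
\end{aligned}
\end{equation}
Here $b^i_t\triangleq A_t-A_T-y_t+2x^i(\varrho_i+\phi_i(T-t))$, and $\bC_i$ is the nonnegative definite operator with kernel $\varrho_i+\phi_i(T-t\vee s)$. If one trader in group $i$ changes her rate from $u^i$ to $u^i+e$, her functional becomes, path by path,
\begin{equation}\label{dev}
F^i(u)+\ip{g^i(u)}e-\ip e{(\lambda_i+\bC_i+N^{-1}\bG)e},
\end{equation}
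where
\[
g(u)\triangleq b-\bM u,\qquad(\bM u)^i\triangleq2(\lambda_i+\bC_i)u^i+\bG\bar u+N^{-1}\bG^*u^i .
\]
The mean field game corresponds to $N^{-1}=0$. We have $\bM=\Lambda+\bM_0$, where $\Lambda\triangleq\operatorname{diag}(2\lambda_i)$ and $\bM_0$ has a bounded kernel $M_0$. Since $\sum_i\ip{u^i}{\bG\bar u}=n\ip{\bar u}{\bG\bar u}\ge0$,
\begin{equation}\label{coer}
\ip u{\bM u}\ge2\lambda_*\|u\|^2 .
\end{equation}

\begin{lemma}\label{lem-fact}
There are a causal $\bK$ and an anticausal $\bU$, with kernels bounded by $C$, such that $\bM(I+\bK)=\Lambda+\bU$.
\end{lemma}

\begin{proof}
By \eqref{coer}, the compression of $\bM$ to $L^2([s,T];\mathbb R^n)$ has an inverse of norm at most $1/(2\lambda_*)$. So for each $s$ there is a unique matrix-valued $K(\cdot,s)$, with $\|K(\cdot,s)\|\le C$, such that
\[
M_0(t,s)+\Lambda K(t,s)+\int_s^TM_0(t,r)K(r,s)\,dr=0\qquad(t>s).
\]
This equation shows that $|K(t,s)|\le C$. The inverses are strongly continuous in $s$, so $K$ can be taken jointly measurable. Put $K(t,s)=0$ for $t<s$. The left-hand side above is then the kernel of $\bM(I+\bK)-\Lambda$ for all $(t,s)$. It is bounded and vanishes for $t>s$.
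\end{proof}

\begin{lemma}\label{lem-ol}
For $N\le\infty$ there is a unique $\hat u=\hat u^N\in\cH^n$ such that
\begin{equation}\label{foc}
E_t[g(\hat u)_t]=0,\qquad d\PP^0\otimes dt\text{-a.e.}
\end{equation}
It has the form $\hat u=(I+\bK)\zeta$ with $|\zeta_t|\le C(1+m_t)$, and $E^0\|\hat u^N-\hat u^\infty\|^2\le CN^{-2}$. For finite $N$ it is the unique open-loop equilibrium and a price-feedback equilibrium. For $N=\infty$ it is the unique mean field equilibrium.
\end{lemma}

\begin{proof}
Put $\zeta_t\triangleq E_t[((\Lambda+\bU)^{-1}b)_t]$. As $(\Lambda+\bU)^{-1}-\Lambda^{-1}$ is anticausal and $|b_s|\le C(1+V_t)$ for $s\ge t$, we get $|\zeta_t|\le C(1+m_t)$. The tower property gives $E_t[((\Lambda+\bU)\zeta)_t]=E_t[b_t]$, which is \eqref{foc}. Uniqueness follows from \eqref{coer}. Testing the two equations \eqref{foc} with $f=\hat u^N-\hat u^\infty$ gives $2\lambda_*E^0\|f\|^2\le N^{-1}|E^0\ip f{\bG^*\hat u^\infty}|$, and hence the rate.

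By \eqref{dev}, condition \eqref{foc} characterises open-loop and mean field equilibria. Taking $n=N$ shows that uniqueness holds among all open-loop profiles. Moreover, by \eqref{imm},
\begin{equation}\label{orth}
E^{\mathbb Q}\ip{g^i(\hat u)}e=0
\end{equation}
for every regular $\mathbb Q$ and every $\FF$-progressive $e$ with $E^{\mathbb Q}\|e\|^2<\infty$.

The profile $\hat u$ is admissible because it is independent of $\xi$. For a deviation $(v,\tau)$ as in Definition \ref{def-eq}, the deviator's functional does not involve the others' rates after $\tau$. It therefore equals \eqref{dev} with $u=\hat u$ and $e=v1_{[0,\tau]}-\hat u^i$. By \eqref{orth} its expectation is at most $E^0[F^i(\hat u)]$.
\end{proof}

Now let $u$ be any admissible group-symmetric profile, and define
\[
\delta\triangleq(I+\bK)^{-1}(u-\hat u),\qquad R_t\triangleq1+\int_0^t(|\delta_s|+m_s)\,ds,\qquad H_t\triangleq(R_t^2+m_t^2)^{1/2}.
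\]
The process $\delta$ is progressive and $E^u\|\delta\|^2<\infty$. One can think of $\delta_t$ as the gap between $u_t$ and the rate of the open-loop equilibrium restarted at time $t$. By Lemma \ref{lem-fact},
\begin{equation}\label{gdelta}
g(u)=g(\hat u)-(\Lambda+\bU)\delta .
\end{equation}

\begin{lemma}\label{lem-exp}
There are progressive $\mathbb R^n$-valued processes $a^i$ with $|a^i_t|\le CH_t$ such that, for every regular $\mathbb Q$ with $E^{\mathbb Q}\|\delta\|^2<\infty$,
\[
E^{\mathbb Q}[F^i(u)]=E^0[F^i(\hat u)]+E^{\mathbb Q}\int_0^T\big(a^i_t\cdot\delta_t-\lambda_i(\delta^i_t)^2\big)dt .
\]
\end{lemma}

\begin{proof}
With $f=u-\hat u$, \eqref{F} gives
\begin{equation}\label{taylor}
F^i(u)-F^i(\hat u)=\ip{\nabla F^i(\hat u)}f-\ip{f^i}{\bG\bar f}-\ip{f^i}{(\lambda_i+\bC_i)f^i}.
\end{equation}
Here $\nabla F^i(\hat u)$ is the gradient in all $n$ coordinates. It is $\cF^B_T$-measurable, and by Lemma \ref{lem-ol},
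\begin{equation}\label{grad}
|\nabla F^i(\hat u)_s|\le C\Theta_s,\qquad\Theta_s\triangleq1+V_s+m_s+\int_0^Tm_r\,dr .
\end{equation}
Substitute $f=(I+\bK)\delta$. The linear term becomes $\ip{k^i}\delta$ with $k^i\triangleq(I+\bK)^*\nabla F^i(\hat u)$. The quadratic terms become $-\lambda_i\|\delta^i\|^2$ plus a quadratic form in $\delta$ with a bounded kernel. By symmetrisation, this form can be written as $\ip\delta{\mathbf Q_i\delta}$ with $\mathbf Q_i$ causal.

Put $a^i_t\triangleq E_t[k^i_t]+(\mathbf Q_i\delta)_t$. The identity follows from \eqref{imm}. The bound follows because $E_t[\Theta_s]\le CH_t$ for $s\ge t$.
\end{proof}

\section{Two Consequences of Approximate Optimality}\label{sec-opt}

Fix $\eps\in(0,1)$ and a group-symmetric price-feedback $\eps$-equilibrium $u$. We work under $\PP\triangleq\PP^u$ and write $W\triangleq W^u$. All local martingales are continuous, since $\PP\sim\PP^0$ and $\FF$ is Brownian. Define
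\[
D^i_t\triangleq E_t\int_t^T\big(a^i_s\cdot\delta_s-\lambda_i(\delta^i_s)^2\big)ds,\qquad q_t\triangleq E_t\int_t^T|\delta_s|\,ds .
\]
Then $D^i_0=J^i(u)-J^i(\hat u)$, and for uniformly integrable martingales $\cM^i$,
\begin{equation}\label{D}
dD^i_t=\big(\lambda_i(\delta^i_t)^2-a^i_t\cdot\delta_t\big)dt+d\cM^i_t,\qquad D^i_T=0 .
\end{equation}
The first lemma uses only the option to leave the market.

\begin{lemma}\label{lem-exit}
There is a stopping time $\tau_1\in(0,T]$ with $\PP(\tau_1<T)\le n\eps$ such that
\begin{equation}\label{apriori}
|D_t|+q_t^2+E_t\int_t^T|\delta_s|^2ds\le CH_t^2\qquad(0\le t\le\tau_1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau\le T$ be a stopping time. The drift associated with $u1_{[0,\tau]}$ equals $\theta^u$ up to $\tau$ and is $\cF_\tau$-measurable afterwards. So this profile is admissible and its measure agrees with $\PP$ on $\cF_\tau$. By \eqref{F}, $F^i(u1_{[0,t]})$ is the sum of a continuous adapted process and $X^i_t(A_T-A_t)$. Hence
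\[
\pi^i_t\triangleq E_t\big[F^i(u)-F^i(u1_{[0,t]})\big]
\]
is continuous with $\pi^i_T=0$. By \eqref{imm} and Definition \ref{def-eq},
\[
E[\pi^i_\tau]=J^i(u)-J^i(u1_{[0,\tau]})\ge-\eps .
\]
In particular $\pi^i_0>-1$. Taking for $\tau$ the first time at which $\pi^i$ hits $-1$, capped at $T$, shows that it does so with probability at most $\eps$. Let $\tau_1$ be the minimum of these $n$ times.

Fix $t$ and write $u'=u1_{[0,t]}$ and $u''=u1_{(t,T]}$. By causality $\ip{u'^i}{\bG\bar u''}=0$, so
\[
F^i(u)-F^i(u')=\ip{b^i-\bG\bar u'-2\bC_iu'^i}{u''^i}-\ip{u''^i}{\bG\bar u''}-\ip{u''^i}{(\lambda_i+\bC_i)u''^i}.
\]
Since $u=(I+\bK)(\zeta+\delta)$, we have $\int_0^t|u_s|ds\le CR_t$. The first factor in the linear term is therefore bounded by $C(R_t+V_t)$ on $(t,T]$. Sum over $i$ and use Assumption \ref{ass}(i). On $\{t\le\tau_1\}$ we obtain
\[
-n\le\sum_i\pi^i_t\le E_t\big[C(R_t+V_t)\|u''\|-\lambda_*\|u''\|^2\big],
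\]
and so $E_t\|u''\|^2\le CH_t^2$.

As $|\delta_s|\le|\zeta_s|+|u_s|+C\int_0^s|u_r|dr$, it follows that $E_t\int_t^T|\delta_s|^2ds\le CH_t^2$. This bounds $q_t^2$. It also gives $E_t\int_t^TH_s^2ds\le CH_t^2$, and hence the bound on $D_t$. By continuity, \eqref{apriori} holds for all $t\le\tau_1$ simultaneously.
\end{proof}

The second lemma says that a trader departs from open-loop behaviour only to the extent that her continuation value is exposed to price noise. Put
\[
\vartheta\triangleq\frac{\varsigma}{N\sigma}\in(0,1],\qquad Z^i_t\triangleq\vartheta\,\frac{d\langle\cM^i,W\rangle_t}{dt},\qquad\chi_i\triangleq\frac{2\lambda_i\varsigma}{G(0)},\qquad\eta^i\triangleq Z^i+\chi_i\delta^i ,
\]
where $\langle\cM^i,W\rangle$ is the quadratic covariation.

\begin{lemma}\label{lem-foc}
There are a progressive process $r\ge0$ and a stopping time $\tau_2\le T$ such that
\[
|\eta|\le C(q+r),\qquad\int_0^{\tau_2}r_t^2\,dt\le\sqrt\eps,\qquad\PP(\tau_2<T)\le C\sqrt\eps .
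\]
\end{lemma}

\begin{proof}
Fix $i$. Since $(\Gamma^*)^{-1}-G(0)^{-1}I$ and $\bU$ are anticausal,
\begin{equation}\label{p}
\varsigma(\Gamma^*)^{-1}\big((\Lambda+\bU)\delta\big)^i=\chi_i\delta^i+p^i,\qquad|p^i_t|\le C_1\int_t^T|\delta_s|\,ds .
\end{equation}
Choose $C_2>0$ such that the quadratic form in \eqref{dev} is at most $C_2\|h\|^2$ whenever $e=-\varsigma\Gamma^{-1}h$. Define
\[
r^i\triangleq(|\eta^i|-4C_1q)^+,\qquad h\triangleq\frac{r^i\operatorname{sgn}(\eta^i)}{2C_2}\,1_{[0,\tau^i]},\qquad L\triangleq\mathcal E\Big(\vartheta\int h\,dW\Big),
\]
where $\tau^i$ is the first time at which the corresponding unstopped exponential leaves $(1/2,2)$, capped at $T$. Then $1/2\le L\le2$. Also $E\|h\|^2<\infty$, because $\vartheta^2E\|Lh\|^2=E[(L_T-1)^2]\le1$.

Let one trader of group $i$ deviate to $u^i+e$ with $e=-\varsigma\Gamma^{-1}h$. This adds $\vartheta h$ to $\theta^u$, so the new measure is $\mathbb Q=L_T\cdot\PP$. The deviation is admissible because $L$ is bounded.

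Under $\mathbb Q$, the process $\cM^i-\int hZ^i\,dt$ is a local martingale, and $\cM^i$ is still of class (D). In $hZ^i=h\eta^i-\chi_ih\delta^i$ the first term is nonnegative and the second is integrable. We may thus remove the localisation, and Lemma \ref{lem-exp} gives
\[
E^{\mathbb Q}[F^i(u)]-E[F^i(u)]=E^{\mathbb Q}[\cM^i_T-\cM^i_0]=E^{\mathbb Q}\ip h{Z^i}.
\]
By \eqref{orth}, \eqref{gdelta} and \eqref{p},
\[
E^{\mathbb Q}\ip{g^i(u)}e=E^{\mathbb Q}\ip h{\chi_i\delta^i+p^i}.
\]
Furthermore $E^{\mathbb Q}_t|p^i_t|\le4C_1q_t$, since $L_T/L_t\le4$. The gain from the deviation is at most $\eps$, so \eqref{dev} yields
\[
\eps\ge E^{\mathbb Q}\int_0^T\Big(|h_t|\big(|\eta^i_t|-4C_1q_t\big)-C_2h_t^2\Big)dt=\frac1{4C_2}E^{\mathbb Q}\int_0^{\tau^i}(r^i_t)^2dt .
\]
Consequently $E\int_0^{\tau^i}(r^i_t)^2dt\le C\eps$, and
\[
\PP(\tau^i<T)\le4E[(L_T-1)^2]\le16E\|h\|^2\le C\eps .
\]
Let $r$ be the Euclidean norm of $(r^1,\dots,r^n)$. Let $\tau_2$ be the minimum of $\tau^1,\dots,\tau^n$ and the first time at which $\int_0^tr_s^2ds$ reaches $\sqrt\eps$. Markov's inequality completes the proof.
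\end{proof}

\section{Proof of Theorems \ref{thm-main} and \ref{thm-unif}}\label{sec-main}

\begin{remark}[Strategy of the proof]
We show that $(D,q)$, which vanishes at $T$, stays small as we move backwards in time. The coefficients $a^i$ in \eqref{D} are of order $H$, so a direct estimate works only on intervals of length of order $H^{-2}$. The traders control $H$ and can make it arbitrarily large. We therefore weight a Lyapunov function by $\exp(-\gamma_tR_t^2)$. The weight produces a term proportional to $R|\delta|$, which the Lyapunov function has to absorb for all values of $D$.
\end{remark}

We keep the setting of Section \ref{sec-opt} and put $\tau\triangleq\tau_1\wedge\tau_2$. Let
\[
\mu\triangleq\max_i\frac{8\lambda_i}{\chi_i^2},\qquad\nu\triangleq\min\Big\{\frac{2\lambda_*}{|\chi|^2},\frac\mu{2n}\Big\},\qquad c\triangleq\frac{\nu\lambda_*}8 .
\]
Define linear forms on $\mathbb R^n$ by
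\[
\ell_j(z)\triangleq-\mu z^j+\nu\sum_{i=1}^nz^i\quad(1\le j\le n),\qquad\ell_0(z)\triangleq(\mu-n\nu)\sum_{i=1}^nz^i .
\]
They sum to zero, and they vanish simultaneously only at $z=0$. With $\psi(x)\triangleq e^x-1-x\ge0$, set
\[
\Phi_t\triangleq\sum_{j=0}^n\psi(\ell_j(D_t))=\sum_{j=0}^ne^{\ell_j(D_t)}-(n+1),\qquad\beta_t\triangleq\frac{q_t^2}{R_t^2},\qquad\Psi_t\triangleq\Phi_t+\beta_t .
\]

\begin{lemma}\label{lem-forms}
For $z\in\mathbb R^n$ write $\lambda z^2\triangleq(\lambda_i(z^i)^2)_i$ and $\chi z\triangleq(\chi_iz^i)_i$. Then
\[
\ell_j(\lambda z^2)+\tfrac14\ell_j(\chi z)^2\ge4c|z|^2\qquad(0\le j\le n).
\]
\end{lemma}

\begin{proof}
For $j=0$ the first term alone is at least $\mu\lambda_*|z|^2/2$. For $j\ge1$ we have $\ell_j(\chi z)^2\ge\frac12\mu^2\chi_j^2(z^j)^2-\nu^2|\chi|^2|z|^2$. So the left-hand side is at least
\[
\big(\tfrac18\mu^2\chi_j^2-\mu\lambda_j\big)(z^j)^2+\big(\nu\lambda_*-\tfrac14\nu^2|\chi|^2\big)|z|^2\ge\tfrac12\nu\lambda_*|z|^2.\qedhere
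\]
\end{proof}

We write $dU\succeq f\,dt$ if $U-\int f\,dt$ is a local submartingale on the interval under consideration. By \eqref{apriori} there is a constant $\gamma_*>0$ such that $|\ell_j(D_t)|\le\gamma_*H_t^2$ for all $j$ and $t\le\tau$.

\begin{proposition}\label{prop-lyap}
There is a constant $\alpha>0$ with the following property. For $0\le t_0<t_1\le T$ with $t_1-t_0\le1/\alpha$, let
\[
\gamma_t\triangleq\gamma_*+\alpha(t_1-t),\qquad w_t\triangleq\exp\Big(-\gamma_tR_t^2+\alpha\int_{t_0}^tm_s^2\,ds\Big).
\]
Then for $t_0\le t\le t_1\wedge\tau$,
\begin{align}
d(w\Psi)&\succeq-Cw(1+\Phi)r^2\,dt,\label{sub}\\
w_t(1+\Psi_t)&\le\Xi\triangleq C\exp\Big((\gamma_*+2)\sup_{t_0\le s\le t_1}m_s^2\Big).\label{dom}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: the drift of $\Phi$.} Since $\vartheta\le1$, the Kunita--Watanabe inequality gives $d\langle\ell_j(\cM)\rangle\ge\ell_j(Z)^2dt$. Since $Z=\eta-\chi\delta$, we have $\frac12\ell_j(Z)^2\ge\frac14\ell_j(\chi\delta)^2-\frac12\ell_j(\eta)^2$. Write $a\delta\triangleq(a^i\cdot\delta)_i$. It\^o's formula, \eqref{D} and Lemma \ref{lem-forms} yield
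\[
d\Phi\succeq\sum_{j=0}^ne^{\ell_j(D)}\big(4c|\delta|^2-C|\eta|^2\big)dt-\sum_{j=0}^n\big(e^{\ell_j(D)}-1\big)\ell_j(a\delta)\,dt,
\]
where we used $\sum_j\ell_j=0$ in the last sum. For all real $x$ we have $(e^x-1)^2\le C\psi(x)(1+\psi(x))$. The last sum is therefore at most
\[
C\sqrt{\Phi(1+\Phi)}\,H|\delta|\le c(1+\Phi)|\delta|^2+CH^2\Phi .
\]
By Lemma \ref{lem-foc} and \eqref{apriori},
\[
(1+\Phi)|\eta|^2\le C\big(q^2+H^2\Phi+(1+\Phi)r^2\big),
\]
and $q^2\le H^2\beta$. Hence
\begin{equation}\label{dPhi}
d\Phi\succeq\big(3c(1+\Phi)|\delta|^2-CH^2\Psi-C(1+\Phi)r^2\big)dt .
\end{equation}

\emph{Step 2: the drift of $\beta$.} The process $q+\int|\delta|\,dt$ is a martingale, so
\[
d\beta\succeq-\Big(\frac{2q|\delta|}{R^2}+\frac{2\beta(|\delta|+m)}R\Big)dt .
\]
As $R\ge1$, we have $q/R^2\le\sqrt\beta$, $\ \beta/R\le q\sqrt\beta\le CH\sqrt\beta$ and $m/R\le H^2$. Thus
\begin{equation}\label{dbeta}
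d\beta\succeq-\big(c|\delta|^2+CH^2\beta\big)dt .
\end{equation}

\emph{Step 3: the weight.} We have $dw=w\big(\alpha H^2-2\gamma R|\delta|-2\gamma Rm\big)dt$, and $\gamma_t\in[\gamma_*,\gamma_*+1]$ whatever the value of $\alpha$. Clearly $2\gamma Rm\le CH^2$. Young's inequality gives
\[
2\gamma R|\delta|\Phi\le c\Phi|\delta|^2+CH^2\Phi,\qquad2\gamma R|\delta|\beta\le c|\delta|^2+CR^2\beta^2,
\]
and $R^2\beta^2=q^2\beta\le CH^2\beta$. Combining this with \eqref{dPhi} and \eqref{dbeta}, we get
\[
d(w\Psi)\succeq w\big((\alpha-C_3)H^2\Psi-C(1+\Phi)r^2\big)dt,
\]
where $C_3$ does not depend on $\alpha$. The choice $\alpha=C_3$ proves \eqref{sub}.

Finally, $1+\Phi\le(n+1)e^{\gamma_*(R^2+m^2)}$, $\ \beta\le C(1+m^2)$ and $\alpha\int_{t_0}^tm_s^2ds\le\sup_{[t_0,t_1]}m^2$. This proves \eqref{dom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-unif}]
Take $\varsigma=\inf_kN_k\sigma_k$. We may assume $\eps_k\in(0,1)$. All objects above now depend on $k$, but the constants and the law of $B$ do not. We suppress the index $k$, and convergence in probability refers to the measures $\PP^{u_k}$.

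By Assumption \ref{ass}(ii) there is $\Delta\in(0,1/\alpha]$, independent of $k$, such that $E_{t_0}[\Xi]<\infty$ a.s.\ whenever $0<t_1-t_0\le\Delta$. For such $t_0,t_1$ we claim that
\begin{equation}\label{step}
\Psi_{t_1}\to0\text{ in probability}\quad\Longrightarrow\quad\Psi_{t_0}\to0\text{ in probability}.
\end{equation}

For $\kappa>0$ let $O_\kappa\triangleq\{E_{t_0}[\Xi]\le\kappa\}\in\cF^B_{t_0}$. On $O_\kappa\cap\{\tau>t_0\}$, consider the process
\[
(w\Psi)_{t\wedge\tau}+C\int_{t_0}^{t\wedge\tau}w_s(1+\Phi_s)r_s^2\,ds\qquad(t_0\le t\le t_1).
\]
It is a local submartingale by \eqref{sub}. By \eqref{dom} and Lemma \ref{lem-foc}, its first term is at most $\Xi$ and its second is at most $C\sqrt\eps\,\Xi$. Since $1_{O_\kappa}\Xi$ is integrable, it is a submartingale. Moreover, \eqref{dom} gives $(w\Psi)_{t_1}\le\Xi\,(1\wedge\Psi_{t_1})$ on $\{\tau=T\}$. Therefore
\[
E\big[1_{O_\kappa\cap\{\tau>t_0\}}w_{t_0}\Psi_{t_0}\big]\le E\Big[1_{O_\kappa}\Xi\,\big(1_{\{\tau<T\}}+1\wedge\Psi_{t_1}+C\sqrt\eps\big)\Big].
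\]
The law of $1_{O_\kappa}\Xi$ does not depend on $k$. The other factor on the right is bounded and tends to zero in probability. So the right-hand side tends to zero for every $\kappa$.

Now $\PP(\tau>t_0)\to1$, and $\PP(O_\kappa)\to1$ as $\kappa\to\infty$, uniformly in $k$. Also $w_{t_0}\ge\exp(-(\gamma_*+1)R_T^2)$, and $E[R_T]\le C$ by \eqref{apriori} at $t=0$. This proves \eqref{step}.

Since $\Psi_T=0$, finitely many applications of \eqref{step} show that the numbers $\Psi_0$ tend to zero. Hence $D_0\to0$ and $q_0\to0$, that is,
\begin{equation}\label{L1}
J^i(u)-J^i(\hat u)\to0,\qquad E\int_0^T|u_t-\hat u_t|\,dt\le Cq_0\to0 .
\end{equation}
To pass to $L^2$, sum \eqref{taylor} over $i$ and use \eqref{grad}:
\[
\lambda_*E\|u-\hat u\|^2\le CE\int_0^T\Theta_t|u_t-\hat u_t|\,dt+\sum_i|D^i_0| .
\]
The process $\Theta$ is square-integrable with a fixed law, and $E\|u-\hat u\|^2\le C$ by \eqref{apriori}. Split the integral according to whether $\Theta_t\le\kappa$, use \eqref{L1} on the first part and the Cauchy--Schwarz inequality on the second, and let $\kappa\to\infty$. This shows that the right-hand side tends to zero. The last assertion of the theorem follows from Lemma \ref{lem-ol}.
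\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Part (ii) is Theorem \ref{thm-unif} with $n=N_k=N$ and $\sigma_k=\sigma$. Existence in (i) was shown in Lemma \ref{lem-ol}. Uniqueness follows by applying (ii) to a constant sequence, since $\PP^u\sim\PP^0$.
\end{proof}

\section{Proof of Theorem \ref{thm-cartel} and Corollary \ref{cor-threshold}}\label{sec-cartel}

In this section $n=1$, we drop the group index, and constants do not depend on $N$, $\sigma$ or $\Delta$. The construction is a linear form of tit for tat. The crowd copies any deviation after a short delay, so the deviator bears almost the impact of the whole crowd.

\begin{proof}[Proof of Theorem \ref{thm-cartel}]
\emph{Step 1: the plan.} Let $t_j\triangleq j\Delta$ and $I_j\triangleq[t_j,t_{j+1})$. Let $\Pi f$ vanish on $I_0$ and equal the average of $f$ over $I_{j-1}$ on $I_j$, $j\ge1$. Then $\|\Pi\|\le1$ and $\Pi^{T/\Delta}=0$.

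With $(\bJ f)_t\triangleq\int_0^tf_s\,ds$ we have $\bG=\Gamma\bJ=\bJ\Gamma$ and
\[
|(\bJ(I-\Pi)f)_t|\le\int_{(t-2\Delta)^+}^t|f_s|\,ds .
\]
So $\Pi_N\triangleq N^{-1}I+(1-N^{-1})\Pi$ satisfies $\|\bG-\bG\Pi_N\|\le C\Delta$. Choose $\Delta_0$ so that this is at most $\lambda/2$.

By the Lax--Milgram theorem there is a unique $u^*\in\cH$ with
\begin{equation}\label{ustar}
E^0\big\langle b-\big(2\lambda+2\bC+\bG+(\bG\Pi_N)^*\big)u^*,f\big\rangle=0\qquad(f\in\cH).
\end{equation}
By \eqref{F}, $u^c$ solves the same equation with $I$ in place of $\Pi_N$. Coercivity gives $E^0\|u^*-u^c\|^2\le C\Delta^2$.

\emph{Step 2: the strategy.} The traders observe $P_0+A-y-S=\bG\bar u-\sigma W$. They can therefore compute
\[
Q\triangleq N\big(\Gamma^{-1}(P_0+A-y-S)-\bJ u^*\big)=N\bJ(\bar u-u^*)-N\sigma\Gamma^{-1}W .
\]
Every trader uses the rate $u^*+z$, where $z$ equals $z_j$ on $I_j$ and
\[
z_0\triangleq0,\qquad z_j\triangleq\frac{Q_{t_j}-Q_{t_{j-1}}}\Delta-(N-1)z_{j-1}.
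\]
Suppose one trader uses the rate $u^*+e$ and the others comply. Then $N(\bar u-u^*)=e+(N-1)z$, and so
\begin{equation}\label{react}
z=\Pi e+\omega,\qquad\bar u=u^*+\Pi_Ne+(1-N^{-1})\omega .
\end{equation}
Here $\omega=0$ on $I_0$, and on $I_j$ it is $-N\sigma/\Delta$ times the increment of $\Gamma^{-1}W$ over $I_{j-1}$. As $\Gamma^{-1}-G(0)^{-1}I$ is a convolution with a bounded kernel, these increments have variance at most $C\Delta$. Thus $\omega$ is centred and independent of $B$, and
\[
E\|\omega\|^2\le C(N\sigma)^2/\Delta .
\]

If everybody complies, then $e=z=(I-\Pi)^{-1}\omega$, so $\|z\|\le(T/\Delta)\|\omega\|$. For $\sigma>0$ this profile is admissible. Indeed, given $B$, its drift on $I_j$ is known at time $t_j$, so the stochastic exponential has mean one. Square integrability follows from the bound on $z$. The same bound gives the estimate for $E^u\|u-u^c\|^2$.

\emph{Step 3: the incentives.} Consider any deviation, and write the deviator's rate as $u^*+e$. If she leaves at $\tau$, then \eqref{react} holds up to $\tau$, and later values of $\bar u$ do not enter her payoff. Insert \eqref{react} into \eqref{F} and take expectations under the measure of the deviating profile. The part that is linear in $e$ and free of $\omega$ vanishes by \eqref{ustar} and \eqref{imm}. Also $E\ip{u^*}{\bG\omega}=0$ by independence. Her payoff is therefore
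\[
J(u^*,\dots,u^*)-E\ip e{(\lambda+\bC+\bG\Pi_N)e}-(1-N^{-1})E\ip e{\bG\omega}.
\]
The quadratic form lies between $\frac\lambda2\|e\|^2$ and $C\|e\|^2$. So no deviation yields more than $J(u^*,\dots,u^*)+CE\|\omega\|^2$, while compliance yields at least $J(u^*,\dots,u^*)-C\Delta^{-2}E\|\omega\|^2$. This gives $\eps=C(N\sigma)^2\Delta^{-3}$. For $\sigma=0$ we have $\omega=0$ and the equilibrium is exact.

\emph{Step 4: the cartel is not competitive.} Suppose $u^c=\hat u^N$ for some $2\le N\le\infty$. Subtracting the two first-order conditions gives $E^0\ip{u^c}{\bG f}=0$ for all $f\in\cH$. Now $\bG\cH=\bJ\Gamma\cH=\bJ\cH$, and this space is dense in $\cH$ because it contains all backward moving averages. Hence $u^c=0$. Then $E_t[b_t]=0$ a.e., and so $\hat u^\infty=0$ by \eqref{foc}.

If the traders have a motive to trade, then for small $\Delta$ the equilibrium at $\sigma=0$ thus differs from $\hat u^N$. The latter is also an equilibrium at $\sigma=0$, since it ignores the price.
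\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-threshold}]
Part (i) follows from Theorem \ref{thm-main}(i) and Lemma \ref{lem-ol}. Sufficiency in (ii) is Theorem \ref{thm-unif} with $n=1$.

For necessity, suppose $N\sigma_N\to0$ along a subsequence. There apply Theorem \ref{thm-cartel} with $\Delta$ of order $(N\sigma_N)^{2/5}$, and use $\hat u^N$ for all other $N$. Then $\eps_N\to0$, and along the subsequence the profiles converge to $u^c\ne\hat u^\infty$.
\end{proof}

\end{document}
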